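# On Existence and Non-Existence of Optimal Boundary Controls for an Elastic Body with Nonlinear Evolution of Possibly Complete Damage

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the problem, posed by Kogut and Leugering, of steering a damageable elastic body towards a target displacement by surface tractions. The stress is $\sigma=\zeta Ae(u)$, and the damage field $\zeta$ obeys a parabolic equation with a source $\phi(e(u),\zeta)$. Their existence theorem needs a weakly continuous source and a lower bound for $\zeta$ with integrable reciprocal. Assuming, as they do, that an admissible solution exists, we remove both requirements. For every continuous source that grows more slowly than the elastic energy, and with complete damage allowed, an optimal control exists for all targets outside a $\sigma$-porous set. It exists for all targets if, in addition, the source is affine in the strain. Frémond's quadratic source is also treated, for a regular clamped surface and a lower bound with integrable reciprocal that degenerates only on an interior set of zero capacity. An example with a bounded Lipschitz source shows that exceptional targets do occur.

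## 1 Introduction

In the damage theory of Frémond and Nedjar [9], the loss of stiffness caused by micro-cracks is recorded by a field $\zeta(t,x)\in[0,1]$. The value $1$ stands for sound material and $0$ for destroyed material. Slow loading leads to the system
$$-\operatorname{div}\big(\zeta Ae(u)\big)=f,\qquad \zeta'-\kappa\Delta\zeta=\phi(e(u),\zeta).$$
The standard source (see also [13]) is
$$\phi_F(\xi,z)=\lambda_w-\lambda_D\frac{1-z}{z}-\frac{\lambda_U}{2}|\xi|^2,\qquad \lambda_D\ge0,\quad\lambda_U>0,\tag{1}$$
or a truncation of it. Thus the first equation degenerates and the second is nonlinear in the strain.

Kogut and Leugering [11] control this system by tractions from a ball of $L^2$. Their cost penalizes the distance from a target $u_d$, the damage and the strain energy. They prove [11, Theorem 3] that a feasible problem has an optimal solution under two main hypotheses. First, $\zeta\ge\zeta_{ad}$ with $\zeta_{ad}^{-1}\in L^1$, so no piece of positive volume may be destroyed. Second, $\phi$ is continuous under weak convergence of the strains. If this is required of all weakly convergent sequences, it forces $\phi$ to be affine in the strain (Remark 3), which excludes (1) and its truncations.

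The sequel [12] studies optimal and approximate controls by the same method of variable spaces. Farshbaf-Shaker and Heinemann [7] obtain optimal tractions for a quadratic source in a different model. It has dimension at most two, non-degenerate viscosity, an extra term $-\Delta\zeta'$, and controls of class $H^1$ in time. Complete damage without control is analysed in [4, 10].

In this paper we keep the equations, the cost and the feasibility assumption of [11], and prove the following (Theorems 3 and 4).

* Let $\phi$ be a Carathéodory function that grows more slowly than $\zeta|e(u)|^2$. No positive lower bound on $\zeta$ is needed; the source is switched off where $\zeta=0$. Then an optimal solution exists for all $u_d$ outside a $\sigma$-porous subset of $L^2$, and for every $u_d$ if $\phi$ is affine in the strain.
* For these sources, any target can be made solvable by an arbitrarily small perturbation that is continuous in $t$ and of class $C^k$ in $x$.
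* Suppose that $\zeta_{ad}^{-1}\in L^1$, that $\zeta_{ad}$ degenerates only on an interior compact set of zero capacity, and that the clamped surface is regular. Then existence outside a $\sigma$-porous set holds for the untruncated source (1). It holds for every target if the controls are also bounded in a fractional Sobolev space in time.
* The exceptional set cannot be omitted, even for a ball of controls and a bounded Lipschitz source. For a box-constrained family of tractions, existence fails on an open set of targets of class $C^1$ in time.

Perturbing the target of a non-convex problem is an idea of Baranier [2] and Bidaut [3]; see also [6] and the survey [18]. The porosity argument in Lemma 5 is adapted from Preiss and Zajíček [14]. These principles give compactness of the displacements only. Our main task is to deduce pointwise convergence of the strains, although the weights may vanish and the displacement need not be an admissible test function.

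## 2 Notation and Preliminaries

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded Lipschitz domain and $\Omega_T=(0,T)\times\Omega$. The boundary is split into a closed part $S$ and the rest $\Gamma$, both of positive surface measure. We write $\mathbb S^N$ for the symmetric matrices, $a\odot b=\frac12(a\otimes b+b\otimes a)$ and $e(u)=\frac12(\nabla u+\nabla u^t)$. The tensor $A(x)$ is a symmetric operator on $\mathbb S^N$, measurable in $x$, with
$$\kappa_1|\xi|^2\le A(x)\xi\cdot\xi\le\kappa_2|\xi|^2,\qquad\kappa_1>0 .$$

For $D\subset\partial\Omega$, let $H^1(\Omega;D)$ be the $H^1$-closure of the functions in $C_0^\infty(\mathbb R^N)$ that vanish on $D$. Let $\mathscr W^{1,1}(\Omega;S)$ be the closure of the smooth vector fields vanishing on $S$ in the norm $\|u\|_{L^1}+\|e(u)\|_{L^1}$. Put $\mathscr L=L^1(0,T;\mathscr W^{1,1}(\Omega;S))$. The pairs $(u,e(u))$ with $u\in\mathscr L$ form a closed, hence weakly closed, subspace of $L^1\times L^1$.

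We use the following known results.

**Theorem 1.**

1. (Simon [15].) *A sequence bounded in $L^2(0,T;H^1(\Omega))$, with time derivatives bounded in some $L^1(0,T;H^{-k}(\Omega))$, is relatively compact in $L^2(\Omega_T)$. A compact operator $B_0\to B_1$ between Hilbert spaces maps bounded subsets of $H^\alpha(0,T;B_0)$, $\alpha>0$, to relatively compact subsets of $L^2(0,T;B_1)$.*
2. (See [17].) *If $v$ and $e(v)$ are in $L^2(\Omega)$, then $\|v\|_{H^1}\le C(\|v\|_{L^2}+\|e(v)\|_{L^2})$. If $v_n$ is bounded in $L^2(\Omega)$ and $e(v_n)$ in $L^1(\Omega)$, then $v_n$ is relatively compact in $L^1(\Omega)$.*
3. (See [16].) *A Fourier multiplier whose symbol is $0$-homogeneous and smooth off the origin is of weak type $(1,1)$.*
4. (Fonseca, Müller and Pedregal [8].) *Let $z_n$ be bounded in $H^1(\Omega)^N$. Along a subsequence there are $w_n\in H^1(\Omega)^N$ such that $|\nabla w_n|^2$ is equi-integrable and $|\{w_n\ne z_n\text{ or }\nabla w_n\ne\nabla z_n\}|\to0$.*

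A subset $B$ of a Banach space is *porous* if, for some $c>0$, every ball of radius $r$ centred in $B$ contains a ball of radius $cr$ that misses $B$. A countable union of porous sets is *$\sigma$-porous*. The complement of such a set contains a dense $G_\delta$.

Fix a measurable $\zeta_{ad}:\Omega\to[0,1]$; the choice $\zeta_{ad}\equiv0$ is allowed. We speak of the *integrable case* if $\zeta_{ad}^{-1}\in L^1(\Omega)$. Put
$$\mathscr D=\big\{\zeta:\ \zeta-1\in L^2(0,T;H^1(\Omega;\Gamma)),\ \ \zeta_{ad}\le\zeta\le1\big\}.$$

**Definition 1.** Let $\zeta\in\mathscr D$. A field $u\in L^2(\Omega_T)^N$ belongs to $W_\zeta$ if $\zeta u\in\mathscr L$ and
$$e(\zeta u)=\zeta E+u\odot\nabla\zeta\tag{2}$$
for a measurable $E:\Omega_T\to\mathbb S^N$ with $\sqrt\zeta E\in L^2(\Omega_T)$ and $E=0$ on $\{\zeta=0\}$. In the integrable case we also require $u\in\mathscr L$. The field $E$ is unique. We call it the strain and denote it by $e_\zeta(u)$.

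**Remark 1.** If $u\in\mathscr L\cap L^2(\Omega_T)^N$, then $\zeta u\in\mathscr L$ and $e(\zeta u)=\zeta e(u)+u\odot\nabla\zeta$. To see this, approximate $\zeta(t)$ in $H^1(\Omega)$ by uniformly bounded smooth functions. Hence in the integrable case $e_\zeta(u)=e(u)$, and $W_\zeta$ is the weighted space of [11]. In general, Definition 1 leaves the displacement of the destroyed material free.

## 3 Convergence of Strains in Variable Spaces

**Lemma 1.** *Let $\zeta_n\in\mathscr D$, $u_n\in W_{\zeta_n}$ and $E_n=e_{\zeta_n}(u_n)$. Assume that*
$$\zeta_n\to\zeta\ \text{ in }L^2(0,T;H^1(\Omega)),\qquad u_n\rightharpoonup u\ \text{ in }L^2(\Omega_T)^N,\qquad\sup_n\int_{\Omega_T}\zeta_n|E_n|^2<\infty .\tag{3}$$
*Then $u\in W_\zeta$. With $E=e_\zeta(u)$, we have $\zeta_nE_n\rightharpoonup\zeta E$ in $L^2$ and*
$$\int_{\Omega_T}\zeta|E|^2\le\liminf_n\int_{\Omega_T}\zeta_n|E_n|^2 .$$
*If the integrals on the right converge to the one on the left, then $\sqrt{\zeta_n}E_n\to\sqrt\zeta E$ in $L^2$.*

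*Proof.* Take any subsequence along which $\sqrt{\zeta_n}E_n\rightharpoonup\Sigma$ in $L^2$. Put $E=\Sigma/\sqrt\zeta$ on $\{\zeta>0\}$ and $E=0$ elsewhere. Since $\zeta_n\to\zeta$ boundedly in measure, $\zeta_nE_n\rightharpoonup\zeta E$ and $\zeta_nu_n\rightharpoonup\zeta u$ in $L^2$. Also $u_n\odot\nabla\zeta_n\rightharpoonup u\odot\nabla\zeta$ in $L^1$. Hence $\zeta u\in\mathscr L$ and (2) holds. In particular, $E$ does not depend on the subsequence.

In the integrable case, $\int_B|e(u_n)|\le C(\int_B\zeta_{ad}^{-1})^{1/2}$ for measurable $B\subset\Omega_T$. So $e(u_n)$ is relatively weakly compact in $L^1$, and $u\in\mathscr L$, as in [11].

The last two assertions follow from $\sqrt\zeta E=\Sigma\mathbf 1_{\{\zeta>0\}}$ and the weak lower semicontinuity of the norm. ∎

Identity (2) shows that $\zeta E$ is a symmetric gradient up to an error that is merely integrable. The next lemma deals with such errors. Its truncation argument is close to that of Conti, Dolzmann and Müller [5].

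**Lemma 2.** *Let $v_n\to0$ in $L^1(\Omega)^N$ and $e(v_n)=D_n+G_n$, where $D_n$ is bounded in $L^2(\Omega;\mathbb S^N)$ and $G_n\to0$ in $L^1(\Omega;\mathbb S^N)$. If $\operatorname{div}(AD_n)=0$ in $\Omega$, then $D_n\to0$ in measure.*

*Proof.* It is enough to show that $\chi D_n\to0$ in measure along a subsequence, for any given $\chi\in C_0^\infty(\Omega)$. The hypotheses imply $D_n\rightharpoonup0$ in $L^2$ and
$$e(\chi v_n)=\chi D_n+\widetilde G_n,\qquad\widetilde G_n\to0\ \text{ in }L^1(\mathbb R^N).$$

Let $P$ be the orthogonal projection of $L^2(\mathbb R^N;\mathbb S^N)$ onto the closure of $\{e(\varphi):\varphi\in C_0^\infty(\mathbb R^N)^N\}$. Its symbol at $k\ne0$ is the projection onto $\{a\odot k\}$, so Theorem 1(3) applies. For a mollifier $\varrho$ we have $(I-P)(\varrho*(\chi D_n))=-(I-P)(\varrho*\widetilde G_n)$. Letting $\varrho$ tend to the Dirac mass, we get
$$|\{|(I-P)(\chi D_n)|>\lambda\}|\le C\lambda^{-1}\|\widetilde G_n\|_{L^1}\to0\qquad\text{for every }\lambda>0 .$$

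By Korn's inequality on $\mathbb R^N$ and Poincaré's inequality, $P(\chi D_n)=e(z_n)$ in $\Omega$, where $z_n\in H^1(\Omega)^N$ depends linearly and continuously on $\chi D_n$. Thus $z_n\rightharpoonup0$ in $H^1$. Take $w_n$ from Theorem 1(4). By the Poincaré and Rellich theorems, $w_n\to0$ in $L^2$. Moreover $e(w_n)-\chi D_n\to0$ in measure. So there are $\delta_n\to0$ and sets $B_n$ with $|B_n|\to0$ such that $|e(w_n)-\chi D_n|\le\delta_n$ on $\Omega\setminus B_n$.

Testing the equation with $\chi w_n$ gives $\int_\Omega\chi AD_n\cdot e(w_n)\to0$. The part of this integral over $B_n$ tends to zero because $|\nabla w_n|^2$ is equi-integrable. Therefore
$$\kappa_1\int_{\Omega\setminus B_n}|\chi D_n|^2\le\int_{\Omega\setminus B_n}\chi AD_n\cdot e(w_n)+C\delta_n\to0 .\qquad∎$$

Consequently, equilibrium stresses converge in measure once oscillations in time are excluded.

**Proposition 1.** *In addition to (3), let $-\operatorname{div}(\zeta_nAE_n)=f$ in $\Omega_T$, with $f$ independent of $n$. Assume that*
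$$\int_0^T\Big|\int_\Omega(u_n-u)\cdot\psi\,dx\Big|\,dt\to0\quad\text{for all $\psi$ in a dense subset of }L^2(\Omega)^N.\tag{4}$$
*Then $\zeta_nE_n\to\zeta E$ in measure on $\Omega_T$.*

*Proof.* Put
$$v_n=\zeta_nu_n-\zeta u,\qquad D_n=\zeta_nE_n-\zeta E,\qquad G_n=(u_n-u)\odot\nabla\zeta+u_n\odot\nabla(\zeta_n-\zeta).$$
By Lemma 1, $e(v_n)=D_n+G_n$ and $\operatorname{div}(AD_n)=0$ for a.e. $t$. It suffices to argue along a subsequence. So we may assume that, for a.e. $t$, $\zeta_n(t)\to\zeta(t)$ in $H^1(\Omega)$ and $\int_\Omega(u_n-u)(t)\cdot\psi\to0$ for a countable dense set of $\psi$. Let
$$M_n(t)=\int_\Omega\big(|u_n|^2+\zeta_n|E_n|^2\big)dx,\qquad d_n(t)=\int_\Omega\min\{1,|D_n|\}\,dx .$$

Fix such a $t$ and any subsequence along which $M_n(t)$ is bounded. Then $u_n(t)\rightharpoonup u(t)$ and $v_n(t)\rightharpoonup0$ in $L^2(\Omega)$, and $e(v_n(t))$ is bounded in $L^1$. By Theorem 1(2), $v_n(t)\to0$ in $L^1$. Since $\zeta(u_n-u)=v_n+(\zeta-\zeta_n)u_n$, it follows that $u_n(t)\to u(t)$ in measure on $\{\zeta(t)>0\}$. On $\{\zeta(t)=0\}$ we have $\nabla\zeta(t)=0$ a.e. Vitali's theorem now gives $G_n(t)\to0$ in $L^1$, and Lemma 2 gives $d_n(t)\to0$ along this subsequence.

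Hence $d_n\mathbf 1_{\{M_n\le L\}}\to0$ a.e. in $(0,T)$ for every $L$. Since $d_n\le|\Omega|$ and $|\{M_n>L\}|\le C/L$, we obtain $\limsup_n\int_0^Td_n\,dt\le C|\Omega|/L$. Let $L\to\infty$. ∎

## 4 The Model with a Nonlinear Source and Complete Damage

Let $\kappa>0$, $f\in L^2(\Omega_T)^N$ and a measurable $\zeta_0:\Omega\to[0,1]$ be given. Let $\phi:\Omega_T\times\mathbb S^N\times(0,1]\to\mathbb R$ be measurable in $(t,x)$ and continuous in $(\xi,z)$. The body is clamped on $S$ and loaded by a traction $p\in L^2(0,T;L^2(\Gamma)^N)$. The damage satisfies $\zeta=1$ on $\Gamma$ and $\partial\zeta/\partial n=0$ on $S$.

**Definition 2.** A pair $\zeta\in\mathscr D$, $u\in W_\zeta$ is a *weak solution* for $p$ if the function
$$h=\phi(t,x,e_\zeta(u),\zeta)\ \text{ on }\{\zeta>0\},\qquad h=0\ \text{ on }\{\zeta=0\},\tag{5}$$
belongs to $L^1(\Omega_T)$ and, for a.e. $t$,
$$\int_\Omega\zeta Ae_\zeta(u)\cdot e(\varphi)=\int_\Omega f\cdot\varphi+\int_\Gamma p\cdot\varphi\qquad\forall\varphi\in H^1(\Omega;S)^N,\tag{6}$$
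$$\int_\Omega(\zeta(t)-\zeta_0)\varphi+\kappa\int_0^t\!\!\int_\Omega\nabla\zeta\cdot\nabla\varphi=\int_0^t\!\!\int_\Omega h\varphi\qquad\forall\varphi\in H^1(\Omega;\Gamma)\cap L^\infty(\Omega).\tag{7}$$

In the integrable case, and for $h\in L^2$, this is the weak formulation of [11]. We consider two alternative growth conditions. The inequalities in them are required for a.e. $(t,x)$, all $\xi$, and all $z\in(0,1]$ with $z\ge\zeta_{ad}(x)$.

**(G1)** For every $\varepsilon>0$ there is $g_\varepsilon\in L^1(\Omega_T)$ such that $|\phi|\le g_\varepsilon+\varepsilon z|\xi|^2$.

**(G2)** We have $-g-C|\xi|^2\le\phi\le g-c_0|\xi|^2$, with $0\le g\in L^1(\Omega_T)$ and $c_0\ge0$. In addition:

* $\zeta_{ad}^{-1}\in L^1(\Omega)$, and $\zeta_{ad}$ is bounded away from zero outside each neighbourhood of a compact, possibly empty, set $F\subset\Omega$;
* $F$ has zero capacity: there are $\theta_j\in C_0^\infty(\Omega;[0,1])$, equal to $1$ near $F$, with $\|\theta_j\|_{H^1}\to0$;
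* $S$ is regular: $\mathscr W^{1,1}(\Omega;S)\cap H^1(\Omega)^N=H^1(\Omega;S)^N$.

**Remark 2.** For any $\zeta_{ad}$, condition (G1) covers the bounded sources and those with $|\phi|\le C(1+|zA\xi|^q)$, $0<q<2$. In the integrable case it also covers $|\phi|\le C(1+|\xi|+1/z)$, because $|\xi|\le\varepsilon z|\xi|^2+1/(4\varepsilon z)$. This includes every Lipschitz function $\phi(\xi,z)$.

The source (1) satisfies (G2) with $c_0>0$ if, for instance, $S$ is regular and $\zeta_{ad}=\min\{1,\operatorname{dist}(x,F)^\beta\}$ with $F$ finite and $0<\beta<N$. A union of components of $\partial\Omega$ is regular, as is the closure of a relatively open set with Lipschitz relative boundary.

**Lemma 3.** *Let $\zeta_n\in\mathscr D$ satisfy (7) with right-hand sides $h_n\in L^1(\Omega_T)$. Then*
$$\kappa\|\nabla\zeta_n\|^2_{L^2(\Omega_T)}\le\tfrac12|\Omega|+\|h_n\|_{L^1}.\tag{8}$$
*If $h_n$ is bounded in $L^1$, a subsequence of $\zeta_n$ converges a.e. to some $\zeta\in\mathscr D$. If moreover $h_n\rightharpoonup h$ in $L^1$, then $(\zeta,h)$ satisfies (7), and this subsequence converges strongly in $L^2(0,T;H^1(\Omega))$.*

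*Proof.* Let $d=\zeta_n-1$. The Steklov mean $d_\tau(t)=\frac1\tau\int_t^{t+\tau}d$ solves the heat equation with the averaged source. It is an admissible test function, and $|d_\tau|\le1$. Testing with it and letting $\tau\to0$ gives (8).

If $h_n$ is bounded in $L^1$, then $\zeta_n'$ is bounded in $L^1(0,T;H^{-N}(\Omega))$, and Theorem 1(1) gives the subsequence. If $h_n\rightharpoonup h$, we can pass to the limit in (7).

The difference $\zeta_n-\zeta$ has zero initial value. Extend it by zero to $t<0$ and repeat the first argument on $(-\tau,T-\tau)$. This yields
$$\kappa\int_{\Omega_T}|\nabla(\zeta_n-\zeta)|^2\le\int_{\Omega_T}(h_n-h)(\zeta_n-\zeta).$$
The right-hand side tends to zero, since $h_n-h$ is equi-integrable and $\zeta_n-\zeta\to0$ boundedly a.e. ∎

The next lemma shows that the second half of (5) is forced by the equation. For the Laplacian, a more general statement is due to Ambrosio, Ponce and Rodiac [1].

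**Lemma 4.** *If $0\le\zeta\in L^1(\Omega_T)$ and $\zeta'-\kappa\Delta\zeta=h\in L^1(\Omega_T)$ in distributions, then $h=0$ a.e. on $\{\zeta=0\}$.*

*Proof.* Let $(t_0,x_0)$ be a density point of $\{\zeta=0\}$ and a Lebesgue point of $h$, with value $h_0$, both with respect to parabolic cylinders. On $Q=(-1,1)\times B_1$ put
$$\zeta_r=r^{-2}\zeta(t_0+r^2t,x_0+rx),\qquad h_r=h(t_0+r^2t,x_0+rx).$$
As $r\to0$, we have $\zeta_r\to0$ in measure and $h_r\to h_0$ in $L^1(Q)$. Let $w_r$ be the convolution of $h_r\mathbf 1_Q$ with the heat kernel. Then $w_r\to w$ in $L^1(Q)$, where $w'-\kappa\Delta w=h_0$ in $Q$.

The functions $c_r=\zeta_r-w_r$ are caloric and tend to $-w$ in measure. Their negative parts are subcaloric and at most $|w_r|$. Hence $c_r\ge-C$ on $(-\frac34,\frac34)\times B_{3/4}$. By convergence in measure, the infimum of $c_r$ over $(\frac14,\frac12)\times B_{1/2}$ stays bounded above. Harnack's inequality for $c_r+C$ then bounds $c_r$ uniformly on $(-\frac12,0)\times B_{1/2}$. So $w$ is caloric there, and $h_0=0$. ∎

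## 5 Setting of the Optimal Control Problem and Existence of Optimal Tractions

Let $\mathscr P_{ad}\subset L^2(0,T;L^2(\Gamma)^N)$ be weakly compact. Let $\mathscr K\subset L^1(\Omega_T)$ be a closed set, which represents optional state constraints. The set of admissible solutions is
$$\Xi=\{(p,\zeta,u):\ p\in\mathscr P_{ad},\ \zeta\in\mathscr K,\ (\zeta,u)\text{ is a weak solution for }p\}.$$
For a target $u_d\in\mathscr H:=L^2(\Omega_T)^N$, problem $P(u_d)$ is to minimize over $\Xi$ the functional
$$I_{u_d}(p,\zeta,u)=\int_{\Omega_T}|u-u_d|^2+\int_{\Omega_T}|\zeta-1|+\int_{\Omega_T}\zeta|e_\zeta(u)|^2 .$$
We first study the closedness of $\Xi$.

**Theorem 2.** *Let $(p_n,\zeta_n,u_n)\in\Xi$ have bounded cost, and let $u_n\rightharpoonup u$ in $\mathscr H$. Assume one of the following:*

* *(a) (G1) holds and $\phi$ is affine in $\xi$;*
* *(b) (G1) and (4) hold;*
* *(c) (G2) holds and $u_n\to u$ in $\mathscr H$;*
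* *(d) (G2) holds with $c_0>0$, and $p_n$ is bounded in $H^\alpha(0,T;L^2(\Gamma)^N)$ for some $\alpha>0$.*

*Then, along a subsequence, $p_n\rightharpoonup p$ and $\zeta_n\to\zeta$ in $L^2(0,T;H^1(\Omega))$, where $(p,\zeta,u)\in\Xi$.*

*Proof.* Let $E_n=e_{\zeta_n}(u_n)$, and let $h_n$ be given by (5). We may assume that $p_n\rightharpoonup p\in\mathscr P_{ad}$.

*Step 1. Along a subsequence, $h_n$ is equi-integrable.* Under (G1) this follows from $\int_B|h_n|\le\int_Bg_\varepsilon+C\varepsilon$.

Assume (G2). Then $|h_n|\le2g-h_n$, and (7) with $\varphi=\theta_j$ gives
$$\int_{\Omega_T}\theta_j|h_n|\le2\int_{\Omega_T}\theta_jg+\|\theta_j\|_{L^1(\Omega)}+\kappa\sqrt T\,\|\nabla\theta_j\|_{L^2(\Omega)}\|\nabla\zeta_n\|_{L^2(\Omega_T)}.\tag{9}$$
Fix $j$ and put $\chi=1-\theta_j$. On the support of $\chi$ the $\zeta_n$ are uniformly positive, so the cost bounds $\int\chi|h_n|$. With (8) and (9) we get $\|h_n\|_{L^1}\le C+C\|h_n\|_{L^1}^{1/2}$. Thus $h_n$ is bounded in $L^1$, and by Lemma 3 we may assume that $\zeta_n\to\zeta$ a.e. Using (8) and (9) again,
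$$\sup_n\int_{\Omega_T}\theta_j|h_n|\to0\qquad\text{as }j\to\infty.\tag{10}$$

Let $U_n=u_n-u$. In case (c), Korn's inequality and the regularity of $S$ give $\chi U_n\rightharpoonup0$ in $L^2(0,T;H^1(\Omega;S)^N)$. The traces tend to zero strongly in $L^2$, because $\|v\|^2_{L^2(\partial\Omega)}\le C\|v\|_{L^2}\|v\|_{H^1}$. Testing (6) with $\chi^2U_n$ therefore gives $\int_{\Omega_T}\chi^2\zeta_nAe(u_n)\cdot e(U_n)\to0$. Since $\chi\zeta_nAe(u)$ converges strongly and $\chi e(U_n)\rightharpoonup0$ in $L^2$, we conclude that
$$\int_{\Omega_T}\chi^2\zeta_n|e(U_n)|^2\to0 .\tag{11}$$

In case (d) we have $c_0|e(u_n)|^2\le g-h_n$, so $U_n\rightharpoonup0$ in $L^2(0,T;H^1(\Omega;S)^N)$. By Theorem 1(1) and the compactness of the trace, $p_n$ converges strongly in the dual of this space. Testing with $U_n$ gives (11) even with $1$ in place of $\chi$.

In both cases $\chi e(u_n)\to\chi e(u)$ in $L^2$ for every $j$. Hence $e(u_n)\to e(u)$ in measure, and $\chi^2h_n$ is equi-integrable. As $1-\chi^2\le2\theta_j$, the claim follows from (10).

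*Step 2. Passage to the limit.* Along a subsequence, $h_n\rightharpoonup h$ in $L^1$. By Lemma 3, $\zeta_n\to\zeta$ a.e. and in $L^2(0,T;H^1(\Omega))$, where $\zeta\in\mathscr D\cap\mathscr K$ and $(\zeta,h)$ satisfies (7). By Lemma 1, $u\in W_\zeta$ and $\zeta_nE_n\rightharpoonup\zeta E$ in $L^2$, where $E=e_\zeta(u)$. This gives (6).

*Step 3. Proof of (5).* On $\{\zeta=0\}$ we have $h=0$ by Lemma 4.

In cases (b)–(d), a subsequence satisfies $E_n\to E$ a.e. on $\{\zeta>0\}$. This follows from Proposition 1 in case (b) and from Step 1 otherwise. Thus $h_n\to\phi(\cdot,E,\zeta)$ a.e. on that set, and Vitali's theorem identifies $h$.

In case (a), write $\phi=\phi_0(t,x,z)+\Phi(t,x,z)\cdot z\xi$. By Egorov's theorem, $\{\zeta>0\}$ is exhausted, up to a null set, by sets on which $\zeta_n>0$ for large $n$ and on which $\phi_0(\cdot,\zeta_n)$ and $\Phi(\cdot,\zeta_n)$ converge uniformly to bounded limits. On each of them the weak convergence of $\zeta_nE_n$ identifies $h$. ∎

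The next lemma provides the compactness of displacements required in (b) and (c).

**Lemma 5.** *Let $\Xi\ne\emptyset$ and $u_d\in\mathscr H$. Let $X$ be a Banach space continuously embedded in $\mathscr H$, and put $\|u\|_*=\sup_{\|\eta\|_X\le1}(u,\eta)_{\mathscr H}$. For every $\eta\in X$ outside a $\sigma$-porous set there is $q\in\mathscr H$ such that $\|u_n-q\|_*\to0$ along every minimizing sequence of $P(u_d+\eta)$.*

*Proof.* For $w\in\mathscr H$ let
$$\Lambda(w)=\|w\|^2-\inf_\Xi I_w=\sup_\Xi\big[2(u,w)-I_0(p,\zeta,u)\big].$$
This function is convex, finite and at most $\|w\|^2$. It is therefore continuous and has a subgradient $2q(w)$ at every point. If $(p,\zeta,u)$ is $\varepsilon$-optimal for $P(w)$, then $\Lambda(w')\ge\Lambda(w)-\varepsilon+2(u,w'-w)$. Adding the subgradient inequality at $w'$, we get
$$(u-q(w'),w'-w)\le\varepsilon/2\qquad\forall w'\in\mathscr H.\tag{12}$$

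Write $q_\eta=q(u_d+\eta)$. Let $B_k$ consist of those $\eta\in X$ for which, for every $\varepsilon>0$, some $\varepsilon$-optimal triplet of $P(u_d+\eta)$ has $\|u-q_\eta\|_*>1/k$. Outside $\bigcup_kB_k$ the assertion holds with $q=q_\eta$. By separability, $\mathscr H$ is a countable union of sets $H_j$ of $\|\cdot\|_*$-diameter at most $1/(10k)$. It suffices to show that $B_{k,j}=\{\eta\in B_k:q_\eta\in H_j\}$ is porous.

Let $\eta\in B_{k,j}$ and $r>0$. For $\varepsilon=r/(4k)$, choose an $\varepsilon$-optimal triplet with $d:=\|u-q_\eta\|_*>1/k$. Choose a unit vector $\theta\in X$ with $(u-q_\eta,\theta)\ge\frac34d$. If some $\eta'\in B_{k,j}$ satisfied $\|\eta'-\eta-r\theta\|_X\le r/4$, then
$$(u-q_{\eta'},\eta'-\eta)\ge\frac34dr-\frac14dr-\frac1{10k}\cdot\frac{5r}4>\frac{3r}{8k}>\frac\varepsilon2,$$
contrary to (12). So the ball of radius $5r/4$ about $\eta$ contains a ball of radius $r/4$ that misses $B_{k,j}$. ∎

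We can now prove the main result.

**Theorem 3.** *Assume that $\Xi\ne\emptyset$.*

1. *Let (G1) or (G2) hold. Then $P(u_d)$ has a solution for every $u_d$ outside a $\sigma$-porous subset of $L^2(\Omega_T)^N$.*
2. *Let (G1) hold, let $u_d\in L^2(\Omega_T)^N$, and let $Y$ be a Banach space continuously and densely embedded in $L^2(\Omega)^N$. Then $P(u_d+\eta)$ has a solution for every $\eta$ outside a $\sigma$-porous subset of $C([0,T];Y)$.*
3. *Let (G1) hold and let $\phi$ be affine in $\xi$. Then $P(u_d)$ has a solution for every $u_d$.*
4. *Let (G2) hold with $c_0>0$, and let $\mathscr P_{ad}$ be bounded in $H^\alpha(0,T;L^2(\Gamma)^N)$ for some $\alpha>0$. Then $P(u_d)$ has a solution for every $u_d$.*

*For these targets, every minimizing sequence has a subsequence that converges to an optimal triplet in the sense*
$$p_n\rightharpoonup p,\qquad\zeta_n\to\zeta\ \text{in }L^2(0,T;H^1(\Omega)),\qquad\big(u_n,\sqrt{\zeta_n}\,e_{\zeta_n}(u_n)\big)\to\big(u,\sqrt\zeta\,e_\zeta(u)\big)\ \text{in }L^2(\Omega_T).$$
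*In parts 1 and 2 the optimal displacement is unique.*

*Proof.* Take a minimizing sequence. Its cost is bounded, so we may assume that $u_n\rightharpoonup u$ in $\mathscr H$. In parts 3 and 4, cases (a) and (d) of Theorem 2 apply.

In part 1 we use Lemma 5 with $X=\mathscr H$. It gives $u_n\to q=u$ strongly, so case (b) or (c) applies.

In part 2 we take $X=C([0,T];Y)$. Let $\psi\in Y$. Taking the supremum over the fields $a(t)\psi(x)$ with $a$ continuous and $|a|\le1$, we find
$$\int_0^T\Big|\int_\Omega(u_n-q)\cdot\psi\,dx\Big|\,dt\le\|\psi\|_Y\|u_n-q\|_*\to0 .$$
Hence $q=u$, and case (b) applies.

In all cases we obtain a limit $(p,\zeta,u)\in\Xi$. By Lemma 1, each of the three terms of the cost is lower semicontinuous along the subsequence. So the limit is optimal and each term converges. This gives the strong convergence of $u_n$ and, by Lemma 1, that of $\sqrt{\zeta_n}\,e_{\zeta_n}(u_n)$. Applied to a constant minimizing sequence, the argument shows that in parts 1 and 2 every optimal displacement equals $q$. ∎

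**Remark 3.** The setting of [11] is the integrable case, with $\mathscr P_{ad}$ a ball and $\mathscr K=\{\zeta:\zeta\ge\zeta_*\text{ for some }\zeta_*\in\Psi_*\}$. This set is closed because $\Psi_*$ is assumed compact in $L^1(\Omega)$.

Suppose that a continuous $\phi:\mathbb S^N\times\mathbb R\to\mathbb R$ has the weak continuity property $(M_1)$ of [11] along all weakly convergent sequences. Keep $\zeta=z$ on a ball, and let $u_n$ alternate ever faster in time between two fields with strains $\xi_1$ and $\xi_2$ on that ball. In the limit, $2\phi(\frac{\xi_1+\xi_2}2,z)=\phi(\xi_1,z)+\phi(\xi_2,z)$. So $\phi$ is affine in $\xi$, and it satisfies (G1) by Remark 2. For such sources, part 3 contains [11, Theorem 3].

We do not treat quadratic sources with an arbitrary degeneracy set.

## 6 A Problem without Optimal Tractions

In this section $N=2$, $r=|x|$, $\Omega=\{1<r<2\}$, $S=\{r=1\}$, $\Gamma=\{r=2\}$, $\zeta_0=1$ and $\mathscr K=L^1(\Omega_T)$. The source is a truncation of (1):
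$$\phi(\xi)=1-\min\{|\xi|^2,4\}.$$

**Theorem 4.** *There are $\kappa>0$ and smooth time-independent $A$, $f$, $p_0$, $u_d^0$, $\zeta_{ad}$, with $\frac34\le\zeta_{ad}\le1$ and $\zeta_{ad}=1$ on $\Gamma$, such that $\Xi\ne\emptyset$ but $P(u_d)$ has no solution in each of the following cases:*

* *(a) $\mathscr P_{ad}$ is the closed ball about $0$ of radius $\sqrt T\|p_0\|_{L^2(\Gamma)}$, and $u_d=u_d^0$;*
* *(b) $\mathscr P_{ad}=\{a(t)p_0:|a|\le1\}$, and $u_d=u_d^0+\eta$ with any sufficiently small $\eta\in C^1([0,T];L^\infty(\Omega)^2)$.*

*In case (b) the same holds for $\phi(\xi)=1-|\xi|^2$.*

Case (a) fits the framework of [11] with $\Psi_*=\{\zeta_{ad}\}$, apart from $(M_1)$. So the exceptional set in Theorem 3(1) is unavoidable already there. Case (b) shows that $C$ cannot be replaced by $C^1$ in part 2, and that the time regularity in part 4 cannot be dropped.

*Proof. Step 1. The data.* Let $b$ be the first eigenfunction, $-\Delta b=\lambda b$, normalized by $\max b=\frac12$. Let $\omega$ solve $-\Delta\omega=1$. Both are taken with zero values on $\Gamma$ and zero normal derivative on $S$. They are smooth, radial and positive in $\Omega$. Let $c$ and $s$ be the cosine and sine of $\frac12\arcsin b$. Then
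$$(s+ac)^2=1+ab+(a^2-1)c^2\qquad\forall a\in\mathbb R.\tag{13}$$

In the polar frame put $J=\sqrt2\,e_r\odot e_\theta$, so that $|J|=1$. For radial $q$ let $U[q]=\sqrt2\,r\big(\int_1^rq(\tau)\tau^{-1}d\tau\big)e_\theta$. Then $U[q]=0$ on $S$, and
$$e(U[q])=qJ,\qquad\operatorname{div}(qJ)=\frac{(r^2q)'}{\sqrt2\,r^2}\,e_\theta .\tag{14}$$
Write $\xi^\perp=\xi-(\xi\cdot J)J$. With parameters $K,M\ge1$ and $0<\delta\le\frac12$, define
$$A\xi=\frac{\xi\cdot J}{r^2c}J+K\xi^\perp,\qquad w=U[c],\qquad w_0=U[s],$$
$$f=-\operatorname{div}Ae(w_0),\qquad p_0=\tfrac14Je_r,\qquad u_d^0=-Mw,\qquad\zeta_{ad}=1-\delta b .$$
The stress $Ae(w)=r^{-2}J$ is divergence free and has traction $p_0$ on $\Gamma$. The stress $Ae(w_0)$ vanishes on $\Gamma$. So $w_0+aw$ is the equilibrium of the undamaged body under the traction $ap_0$. Its strain is $e_a=(s+ac)J$.

From now on $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $L^2(\Omega)$. Let $\Pi$ be the projection of $L^2(\Gamma)^2$ onto the orthogonal complement of $p_0$. For each $\varepsilon'>0$ there is $C_{\varepsilon'}$ such that
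$$\|\Pi v\|_{L^2(\Gamma)}\le\varepsilon'\|e(v)\|+C_{\varepsilon'}\|e(v)^\perp\|\qquad\forall v\in H^1(\Omega;S)^2 .$$
Otherwise Korn's inequality and the compactness of the trace would give a $v$ with $\Pi v\ne0$ and $e(v)^\perp=0$. But then $\partial_rv_r=0$ and $\partial_\theta v_\theta+v_r=0$. So $v_r=0$ and $v_\theta$ is radial, whence $\Pi v=0$.

Consequently, for any $\varepsilon>0$ we can fix $K=K(\varepsilon)$ so that
$$\|p_0\|_{L^2(\Gamma)}\|\Pi v\|_{L^2(\Gamma)}\le\varepsilon\,(Ae(v),e(v))^{1/2}\qquad\forall v\in H^1(\Omega;S)^2.\tag{15}$$
The constants $C$ below do not depend on $\varepsilon,K,\delta,\kappa,M$. In case (a) we put $\eta=0$.

*Step 2. Expansion of an admissible solution.* Let $(p,\zeta,u)\in\Xi$. Since $\zeta\ge\frac34$, we have $u(t)\in H^1(\Omega;S)^2$ for a.e. $t$. Write
$$p=a(t)p_0+\Pi p,\qquad u=w_0+aw+v,\qquad y=1-\zeta,$$
and put
$$\rho=\frac{\|\Pi p\|_{L^2(\Gamma)}}{\|p_0\|_{L^2(\Gamma)}},\qquad m=\int_\Omega y\,dx,\qquad R=(1+a^2)m+\varepsilon^2\rho^2 .$$
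Equation (6) becomes
$$(Ae(v),e(\varphi))=(yAe(u),e(\varphi))+\int_\Gamma\Pi p\cdot\varphi .\tag{16}$$
Take $\varphi=v$, and use (15), $0\le y\le\frac14$ and $|Ae_a|\le C(1+|a|)$. This gives the first of the estimates
$$\|v\|_{H^1}^2\le CR,\qquad(1+|a|)\int_\Omega y|e(u)|+\int_\Omega y|e(u)|^2\le CR .\tag{17}$$
The second follows from the first, because $e(u)=e_a+e(v)$ and $\|y\|^2\le m$.

For bounded radial $q$, take $\varphi=U[r^2cq]$ in (16). Its trace on $\Gamma$ is a multiple of $p_0$, so $(qJ,e(v))=(qJ,ye(u))$. Thus
$$(1+|a|)\,|(qJ,e(v))|\le C\|q\|_\infty R .\tag{18}$$
By (14), each of $w$ and $w_0$ equals $\operatorname{div}(qJ)$ for a smooth radial $q$ with $q(2)=0$. Integration by parts gives
$$(1+|a|)\big(|(w,v)|+|(w_0,v)|\big)\le CR .$$

In case (b), let $\varphi$ solve $-\operatorname{div}Ae(\varphi)=\eta(t)$, with $\varphi=0$ on $S$ and zero traction on $\Gamma$. The coefficients are smooth and $S,\Gamma$ are disjoint circles. So $W^{2,3}$-regularity gives $\|Ae(\varphi)\|_\infty\le C_K\|\eta(t)\|_\infty\le1$ for small $\eta$. Since $\Pi p=0$, (16) and (17) yield $|(\eta,v)|\le CR$.

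Let $\ell(t)$ be the integral over $\Omega$ of the cost density. Put
$$\gamma_0=\|w_0-u_d\|^2+\|w\|^2+|\Omega|,\qquad\gamma_1=2(w_0-u_d,w)+\int_\Omega b,\qquad\gamma_2=\|w\|^2+\|c\|^2 .$$
For small $\eta$ we have $\gamma_1(t)\ge M\|w\|^2$ and $|\gamma_1'|\le\gamma_1$. Expanding the squares and using (13) and the estimates above, we obtain
$$\big|\ell-\gamma_0-\gamma_1a-\gamma_2(a^2-1)\big|\le CMR\le C\gamma_1R .\tag{19}$$
We shall show that the infimum is $I_*=\int_0^T\gamma_0\,dt$ and is not attained.

*Step 3. Every admissible solution costs more than $I_*$.* Let $Q(t)=-\int_\Omega\omega\,\phi(e(u))\,dx$. By (7), $\frac d{dt}\int_\Omega\omega y+\kappa m=Q$. Multiply by $\gamma_1$ and integrate. Since $y(0)=0$ and $y\ge0$,
$$\int_0^T\gamma_1Q\,dt\ge(\kappa-\|\omega\|_\infty)\int_0^T\gamma_1m\,dt .\tag{20}$$

Put $\beta_1=\int_\Omega\omega b$ and $\beta_2=\int_\Omega\omega c^2$. Choose $a_0\ge1$ such that $3\int_\Omega\omega\le\beta_1a+\beta_2(\frac12a^2-1)$ for $|a|>a_0$, and let $Z=a^2\mathbf 1_{\{|a|>a_0\}}$. Then
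$$Q\le\beta_1a+\beta_2(a^2-1)-\tfrac12\beta_2Z+CR .\tag{21}$$
For $|a|\le a_0$ this follows from $-\phi(\xi)\le|\xi|^2-1$, (13), (17) and (18). For $|a|>a_0$ it follows from $-\phi\le3$. The second alternative does not occur in case (b), so the truncation is not needed there.

We also have $R\le(1+a_0^2)m+\delta|\Omega|Z+\varepsilon^2\rho^2$. Use (21) to bound $\gamma_1a$ from below in (19), integrate, and apply (20). The result is
$$\beta_1(I_{u_d}-I_*)\ge\int_0^T\gamma_1\Big[(\kappa-C)m+\big(\tfrac12\beta_2-C\delta\big)Z-C\varepsilon^2\rho^2\Big]dt+\int_0^T(\beta_2\gamma_1-\beta_1\gamma_2)(1-a^2)\,dt .$$

Fix $M$ with $2\beta_1\gamma_2\le\beta_2M\|w\|^2$. Then the last integral is at least $\frac12\beta_2\int_0^T\gamma_1\rho^2$. Indeed, in case (a) $\gamma_1$ is constant and $\int_0^T(1-a^2)\ge\int_0^T\rho^2$. In case (b) we have $\rho=0$ and $a^2\le1$.

Now fix $\delta$ and $\varepsilon$ small, $K=K(\varepsilon)$, and $\kappa\ge\max\{C+1,12/\lambda\}$. The admissible size of $\eta$ is fixed last. We obtain
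$$\beta_1(I_{u_d}-I_*)\ge\int_0^T\gamma_1\big(m+\tfrac14\beta_2\rho^2\big)dt\ge0 .$$
Suppose that $I_{u_d}=I_*$. Then $m=\rho=0$, so $\zeta=1$ and $v=0$. By (7), $\phi(e_a)=0$. In view of (13), this means that $ab+(a^2-1)c^2=0$ in $\Omega$ for a.e. $t$. Letting $r\to2$ gives $a^2=1$, and then $b\equiv0$, a contradiction.

*Step 4. Admissible solutions with cost tending to $I_*$.* Let $0<\vartheta\le\frac12\min\{\delta,1/(\kappa\lambda)\}$. Define $\mu$ and $a$ by
$$\mu'+\kappa\lambda\mu=a,\qquad\mu(0)=0,$$
where $a=1$ until $\mu$ reaches $\vartheta$, then $a=-1$ until $\mu$ returns to $0$, and so on. There are finitely many switches, and $ap_0\in\mathscr P_{ad}$ in both cases. Consider the problem
$$y'-\kappa\Delta y=\frac{1+ab}{(1-y)^2}-1,\qquad y(0)=0,\qquad y|_\Gamma=0,\qquad\partial_ny|_S=0 .$$
The function $\mu b$ is a subsolution. The function $(\mu+\vartheta)b$ is a supersolution, because $(1+ab)\big((1-y)^{-2}-1\big)\le6y$ for $0\le y\le\frac14$ and $\kappa\lambda\ge12$.

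Truncate the nonlinearity outside $[0,\frac14]$. The resulting Lipschitz problem has a unique solution, which is therefore radial. By comparison, $0\le y\le2\vartheta b\le\delta b$, so the truncation is inactive.

Put $\zeta=1-y$ and $u=U[(s+ac)/\zeta]$. Then $\zeta Ae(u)=Ae_a$ and $|e(u)|^2=(1+ab)/\zeta^2\le\frac83<4$. Hence $(ap_0,\zeta,u)\in\Xi$ for either source. As $\vartheta\to0$, we have $R=2m\to0$ uniformly. Integration by parts gives
$$\int_0^T\gamma_1a\,dt=\int_0^T\gamma_1(\mu'+\kappa\lambda\mu)\,dt\to0 .$$
Since $a^2=1$, estimate (19) shows that the cost tends to $I_*$. ∎
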